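# Large Minimal Committees and Planar Subsystems of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $q$ be the size of a minimal committee of a system of $m$ homogeneous strict linear inequalities, any two of which are consistent. Let $p$ be the largest such size among its subsystems of rank at most two. The lower bound $p\le q$ is computable in polynomial time, and we ask when it is exact. In every dimension, and without a general position assumption, we prove that $q=p$ whenever $m\le 2p$. The factor 2 is optimal: equality can fail for $m=2p+2$, and for every $\varepsilon>0$ it is *NP*-complete to decide whether it holds for systems with $m\le 2p+p^\varepsilon$. We also prove that $q>2m/3+3$ implies $q=p$. Consequently, the problem of the existence of a committee with at most $k$ members, restricted to $k\ge\alpha m$, is polynomially solvable for $\alpha>2/3$ and *NP*-complete for $\alpha<1/2$. For systems whose inconsistent planar sections are all uniformly distributed in the sense of Gale, the threshold is exactly $1/2$.

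## INTRODUCTION

A committee of an inconsistent system of inequalities is a finite sequence of vectors in which every inequality is satisfied by a majority. Committees serve as generalized solutions in optimization and as majority decision rules in pattern recognition. The problem of finding a smallest committee of a system of homogeneous linear inequalities (MCLE) was shown to be *NP*-hard by Khachai [1].

Two positive results are classical. A system of $m$ inequalities, any two of which are consistent, has a committee with at most $m$ members (Mazurov [2]; see also Ablow and Kaylor [3]). For systems in two variables, a minimal committee can be found in polynomial time [4, 5]. Applying the second result to every subsystem of rank two gives an efficiently computable lower bound $p$ for an arbitrary system. In this work, we ask when this planar bound is the true answer.

The question is suggested by Corollary 2 of [1]. That corollary classifies the problem of the existence of a committee with at most $k$ members as polynomial for $k\le2$ and $k\ge m$, and as *NP*-complete in the remaining range. The reduction behind it has $k=3$. We show that the hardness does not extend over the whole range. Roughly its upper third is polynomial, because only a planar subsystem can force a committee of that size.

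The closest earlier upper estimates are those of Mazurov, Khachai, and Rybin [6], reproduced in [1, Propositions 5–7]. If every three inequalities are consistent, that is, if $p=1$, they give about $m/2$ members. Baum [7] obtained related estimates for points in general position. For arbitrary $p$, the known estimate is
$$2p\left\lceil \lfloor (m-1)/2\rfloor/2\right\rceil+1,$$
which is no better than $m$ as soon as $p\ge3$. We replace this product by the maximum $\max\{p,\,2m/3+3\}$. Later work established hardness in fixed dimension and developed approximation algorithms for sets in general position [8, 9]. We know of no earlier study of the complexity as a function of the ratio $k/m$.

The paper is divided into four sections. The first contains the definitions and two standard constructions. In the second, we prove the upper estimates. In the third, we derive polynomially solvable subclasses and prove hardness just below $k=m/2$. The fourth restates the results for affine separation of two finite sets.

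## 1. STATEMENT OF THE PROBLEM

Let $S\subset\mathbb Q^n\setminus\{0\}$ be a set of $m\ge2$ vectors. We consider the system
$$(a,x)>0\qquad(a\in S),\tag{1}$$
which we identify with $S$. A sequence $(x^1,\dots,x^q)$ is a *committee* if each inequality holds for more than $q/2$ of its members.

Throughout, **no two vectors of $S$ are proportional**. This loses nothing: a positive multiple repeats an inequality, and a negative multiple rules out committees altogether.

Let $q(S)$ be the size of a minimal committee. It is odd, since any member can be dropped from a committee of even size. A *plane* is a two-dimensional linear subspace. We define the *planar bound*
$$p(S)=\max_P\,q(S\cap P)\le q(S),$$
where $P$ runs over the planes spanned by two vectors of $S$. Along with MCLE, we study its decision version from [1].

**The Committee Problem (COMLE):** *Given system (1) and an odd number $k$, decide whether $q(S)\le k$.*

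A vector $x$ is *generic* if $(a,x)\neq0$ for all $a\in S$. Our constructions choose vectors outside polynomially many hyperplanes, and numbers small enough to preserve polynomially many strict inequalities. Such choices can be made over $\mathbb Q$ in polynomial time.

For $a,b\in S$, possibly equal, put $K(a,b)=\{\alpha a+\beta b:\alpha,\beta\ge0\}$. We call this cone *free* if it contains no vector of $-S$. In particular, $K(a,a)$ is always free. The first lemma is a form of the classical construction by pairs of almost opposite members [2, 6, 7].

**Lemma 1.** *Let $x^0$ be generic, and let the vectors $a\in S$ with $(a,x^0)<0$ be covered by $s$ free cones. Then $S$ has a committee of size $2s+1$.*

**Proof.** Let $K(a,b)$ be free, and let $F$ be its linear span. Choose $z\perp F$ with $(c,z)\ne0$ for all $c\in S\setminus F$. If $a=b$, put $u=u'=a$. Otherwise, choose $u,u'$ so that
$$(\alpha a+\beta b,u)=\alpha+\eta\beta,\qquad(\alpha a+\beta b,u')=\eta\alpha+\beta,$$
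where $\eta>0$ is small. By freeness, every $\alpha a+\beta b\in S$ has either $\alpha,\beta\ge0$ or $\alpha\beta<0$.

For small $\delta>0$, the vectors $z+\delta u$ and $-z+\delta u'$ therefore both satisfy the inequalities from $S\cap K(a,b)$, and exactly one of them satisfies each of the other inequalities. Take $x^0$ together with such a pair for each cone. Every inequality receives at least $s+1$ votes. ∎

Now let $T=S\cap P$ for a plane $P$. The rays through the vectors of $T\cup(-T)$, taken in cyclic order, split into maximal runs belonging to $T$ or to $-T$. We call the runs of $T$ *blocks*, and the open angles between neighboring runs *gaps*. The two extreme vectors of a block span a free cone containing the block. The next lemma is the known solution of the planar problem [4, 5], in the form that we need.

**Lemma 2.** *The number of blocks is odd, say $2\sigma+1$, and equals $q(T)$. Moreover, there are $2\sigma+1$ linear functionals on $P$, each negative on $\sigma$ blocks and positive on the others, such that every block is negative for exactly $\sigma$ of them.*

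**Proof.** Let there be $r$ blocks, and hence $2r$ runs. The map $a\mapsto-a$ shifts the cyclic sequence of runs by $r$ places and interchanges the two types. Thus $r=2\sigma+1$.

A line through two opposite gaps has $r$ runs on each side, and one side contains exactly $\sigma$ blocks. Take a functional that vanishes on the line and is negative on that side. Exactly one such side begins at each run of $-T$, which proves the second assertion. Lemma 1 now gives $q(T)\le r$.

Conversely, consider a gap between $a\in T$ and $-b\in-T$. Since two majorities intersect, every committee has a member positive on both $a$ and $b$. Its zero line in $P$ passes through the gap. A line passes through at most two of the $2r$ gaps, so $q(T)\ge r$. ∎

Thus $p(S)$ is computable in polynomial time.

We call $S$ *planar-uniform* if, in every plane $P$ for which $S\cap P$ is inconsistent, all blocks are single vectors. These are the planar sections that are uniformly distributed in the sense of Gale. The class includes all systems in which every three inequalities are consistent, and all systems with no four vectors in a plane.

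We shall also use an affine picture. Given a generic $x^0$, represent $a\in S$ by the point $a/(a,x^0)$. Color this point *red* if $(a,x^0)>0$ and *blue* otherwise. The $m$ points are distinct, and lines of the picture correspond to planes.

Cones spanned by violated vectors correspond to segments with blue endpoints, possibly of length zero. Such a cone is free exactly when the segment contains no red point, and we then call the segment *free*.

Suppose that the color changes $\ell$ times along a line. The corresponding plane $P$ has $2\ell$ or $2\ell+2$ gaps, so Lemma 2 gives
$$q(S\cap P)=\text{the least odd integer not less than }\ell.\tag{2}$$

## 2. UPPER ESTIMATES FOR THE MINIMAL COMMITTEE

### 2.1. Systems with a Large Planar Bound

**Theorem 1.** *Let $k$ be odd and $k\ge\max\{p(S),\,m-p(S)\}$. Then a committee of $S$ with at most $k$ members exists and can be found in polynomial time. In particular, $q(S)=p(S)$ whenever $m\le2p(S)$.*

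The idea is to pair violated vectors outside a plane with violated vectors inside it, so that one free cone covers each pair. Other vectors can obstruct the pairs, and the first member $x^0$ must be chosen to control these obstructions. This leads to a problem about words.

Consider a word in the letters $+$ and $-$. The *load* of a plus is the number of minuses to its left. The *load* of a minus is the number of pluses to its right. A *cut* divides the word into a left and a right part, either of which may be empty. The pluses of the left part and the minuses of the right part are called *bad*.

**Lemma 3.** *Every word of length at most $2l+1$ has a cut whose bad letters can be given distinct labels from $\{0,\dots,l-1\}$, each label being at least the load of its letter.*

**Proof.** We use induction on $l$. A word with at most one letter has a cut without bad letters. Hence we may assume that $l\ge1$ and that there are at least two letters.

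*Case 1: the word begins with a minus or ends with a plus.* Delete the first and last letters, apply the induction hypothesis, and restore them on the respective sides of the cut. The load of each inner letter grows by at most one, so we add one to every label. At most one restored letter is bad. Such a letter is an initial plus or a final minus and has load zero. Give it the label $0$.

*Case 2: the word begins with a plus and ends with a minus.* Reversing the word and interchanging the signs preserves loads, bad letters, and this case. We may therefore assume that there are at most $l$ pluses.

The word consists of $i\ge1$ pluses, then a minus, then a remainder $\omega$. Delete the first plus and the first minus, and apply the induction hypothesis.

Suppose that all $i-1$ remaining initial pluses lie to the left of the resulting cut. Restore both letters on the left side. The restored minus is not bad, the restored plus has load zero, and the other loads grow by at most one. We finish as in Case 1.

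Otherwise, all minuses of $\omega$ are bad and have distinct labels from $\{0,\dots,l-2\}$. Cut the original word before its first letter, so that its bad letters are precisely the minuses. Those in $\omega$ keep their loads and labels. The first minus has load at most $l-i\le l-1$, and we give it the label $l-1$. ∎

**Proof of Theorem 1.** Write $k=2s+1$ and $p=p(S)=2\sigma+1$. Choose a plane $P$ such that $T=S\cap P$ has $p$ blocks. Let $g$ of these blocks contain more than one vector, so that $|T|\ge p+g$.

By averaging, one of the functionals of Lemma 2 is negative on only $\varphi\le g\sigma/p\le g/2$ of these $g$ blocks. Put $l=s-\varphi\ge0$. Then
$$|S\setminus P|\le m-p-g\le k-2\varphi=2l+1.\tag{3}$$

Choose $z\perp P$ with $(c,z)\ne0$ for all $c\in S\setminus P$. Choose $v\in\mathbb Q^n$ that has the same signs on $T$ as the selected functional and makes the numbers
$$h(c)=\frac{(c,v)}{(c,z)}\qquad(c\in S\setminus P)$$
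distinct. This is possible because the vectors $c/(c,z)$ are distinct.

List $S\setminus P$ in increasing order of $h$, and replace each $c$ by the sign of $(c,z)$. By (3), Lemma 3 applies to this word. Take a number $\tau$, different from all $h(c)$, that realizes the cut, and put $x^0=v-\tau z$. Since
$$(c,x^0)=(c,z)\,(h(c)-\tau),$$
the vectors of $S\setminus P$ violated by $x^0$ are exactly the bad letters. In $T$, the vector $x^0$ violates $\sigma-\varphi$ one-element blocks and $\varphi$ larger blocks. We cover the larger blocks by $\varphi$ free cones.

Let $c$ be a bad letter, and let $\{a\}$ be a violated one-element block such that $K(a,c)$ is not free. Then $S$ contains a vector $d=-\alpha a-\beta c$ with $\alpha,\beta>0$. We have
$$(d,z)=-\beta(c,z),\qquad h(d)=h(c)+\frac{\alpha\,(a,v)}{\beta\,(c,z)},\qquad(a,v)<0.$$
If $c$ is a plus, then $d$ is a minus to its left. If $c$ is a minus, then $d$ is a plus to its right. Moreover, $c$ and $d$ determine $a$, because their span meets $P$ in the line spanned by $a$. Hence the number of violated one-element blocks $\{a\}$ for which $K(a,c)$ is not free is at most the load of $c$.

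Create $l$ slots: one for each of the $\sigma-\varphi$ violated one-element blocks, and $s-\sigma$ blank ones. A bad letter $c$ may occupy a blank slot, or the slot of $a$ if $K(a,c)$ is free. Place the bad letters in distinct slots, in decreasing order of their labels. When the label is $\lambda$, at most $l-1-\lambda$ slots are occupied and at most $\lambda$ are forbidden. Thus a slot is always available.

Each slot contributes at most one free cone, of the form $K(a,c)$, $K(a,a)$, or $K(c,c)$. All violated vectors are now covered by at most $l+\varphi=s$ free cones, and Lemma 1 applies. Every step, including the recursion in Lemma 3, takes polynomial time. ∎

**Remark 1.** For every odd $p$, there is a system with $m=2p+2$ and $q(S)>p(S)=p$.

To describe it, assign the vector $(\xi,1)$ to a red point $\xi\in\mathbb Q^2$ and the vector $-(\xi,1)$ to a blue one. Committee members become affine functions. A majority of them must be positive at each red point, and a majority must be negative at each blue point.

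Place $p+1$ points of alternating colors on each of two horizontal lines, beginning with red on the first line and with blue on the second. By (2), $p(S)=p$. Each of the $(p+1)/2$ changes from red to blue on the first line requires its own member that decreases from left to right. The second line likewise requires $(p+1)/2$ increasing members. Hence $q(S)>p$.

### 2.2. Systems with an Arbitrary Planar Bound

**Theorem 2.** *Every system (1) satisfies*
$$q(S)\le\max\{p(S),\ 2m/3+3\}.$$

**Theorem 3.** *Every planar-uniform system (1) satisfies*
$$q(S)\le\max\{p(S),\ m/2+\sqrt m+4\}.$$

*In both theorems, a committee within the stated bound can be found in polynomial time.*

We shall cover the blue points by means of a maximum matching, and show that a small matching forces many red points. Counting obstructing points along noncrossing segments is a standard device in visibility problems (see [10]). We need a version that allows collinear points.

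Let $R$ be the set of red points. Let $X$ be a set of blue points, partitioned into $g$ classes so that every segment joining different classes contains a red point. Fix $o\in X$. Two points of $X\setminus\{o\}$ belong to the same *group* if they lie on one ray from $o$ with no red point between them. Each group is contained in a class.

**Lemma 4.** *If $X$ is not collinear and $N$ groups lie outside the class of $o$, then $|R|\ge N+g-2$.*

**Proof.** A generic affine projection onto two dimensions keeps distinct points distinct and noncollinear triples noncollinear. We may therefore assume that the picture is two-dimensional.

For each of the $N$ groups, there is a red point between $o$ and the group. Take the one nearest to the group. This gives $N$ distinct red points on the rays from $o$ through $X\setminus\{o\}$.

Number these rays in cyclic order, starting just after a largest angle between neighbors. Since $X$ is not collinear, there are at least two rays, and the angle from each ray except the last to the next one is less than $\pi$.

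For two consecutively numbered rays, let $x_1,\dots,x_i$ and $y_1,\dots,y_j$ be their points from $X\setminus\{o\}$, listed outward from $o$. Draw the segments
$$x_1y_1,\ x_2y_1,\ \dots,\ x_iy_1,\ x_iy_2,\ \dots,\ x_iy_j.$$
Their relative interiors are pairwise disjoint and lie in the open angle between the two rays.

Together, the drawn segments form a connected graph on $X\setminus\{o\}$. This set meets at least $g-1$ classes, so at least $g-2$ segments join different classes. Each of them contains a further red point. ∎

**Proof of Theorem 2.** By Theorem 1, we may assume that $p=p(S)<m/2$. Choose a generic $x^0$ whose set $B$ of blue points satisfies $|B|\le m/2$.

As long as some free segment contains at least three uncovered blue points, select it. Suppose that $t$ segments are selected and the set $B'$ remains uncovered. Then $|B|\ge3t+|B'|$.

Let $G$ be the graph on $B'$ in which two points are adjacent if their segment is free. Compute a maximum matching [11], of size $\nu$. Its edges and the unmatched points cover $B'$ by $\kappa=|B'|-\nu$ free segments. By Lemma 1, it suffices to prove that
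$$3(t+\kappa)\le m+3.\tag{4}$$

The Tutte–Berge formula [12] provides a set $U\subseteq B'$ such that
$$\nu=|U|+\sum_{i=1}^g\lfloor|C_i|/2\rfloor,$$
where $C_1,\dots,C_g$ are the components of $G-U$. Put $X=B'\setminus U$. Then
$$\kappa=\sum_{i=1}^g\lceil|C_i|/2\rceil,\qquad2\kappa\le|X|+g.\tag{5}$$
Every segment joining different components contains a red point. We distinguish three cases.

*Case 1: no component is a single point.* Then $3\lceil|C_i|/2\rceil\le2|C_i|$ for all $i$. Hence $3(t+\kappa)\le2|B|\le m$.

*Case 2: $X$ is nonempty and collinear.* The components are the parts into which red points divide $X$ along the line. Each has at most two points, by the definition of $B'$, so $\kappa=g$. The color changes at least $2g-2$ times along the line, and (2) gives $2g-1\le p$. Therefore,
$$3(t+\kappa)=(3t+g)+2g\le|B|+p+1<m+1.$$

*Case 3: $X$ is not collinear and has a component $\{o\}$.* Apply Lemma 4 with the components as classes. Every group has at most two points, so (5) gives $N\ge\kappa-1$. Consequently,
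$$|R|\ge\kappa+g-3,\qquad|B|\ge3t+|X|\ge3t+2\kappa-g.$$
Adding these inequalities gives (4). ∎

**Proof of Theorem 3.** Again assume that $p=p(S)<m/2$. Choose a generic $x^0$ with $|B|=\lfloor m/2\rfloor$. To find one, take a generic $z$ and a vector $v$ for which the ratios $(a,v)/(a,z)$, $a\in S$, are distinct. As $\tau$ increases, the number of inequalities violated by $v-\tau z$ passes in unit steps from some value $j$ to $m-j$.

If a red point lies between two blue points, the corresponding three inequalities are inconsistent. Since $S$ is planar-uniform, the colors then alternate along the entire line through these points.

Repeat the preceding construction without its first stage, so that $t=0$ and $B'=B$. Formulas (5) remain valid, and the committee has $2\kappa+1$ members. If $g\le1$, then $2\kappa+1\le m/2+2$.

If $g\ge2$ and $X$ is collinear, the colors alternate along its line. All components are then single points, and (2) gives
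$$2\kappa+1=2g+1\le p+2<m/2+2.$$

In the remaining case, apply Lemma 4 with $o$ in a smallest component $C$. A group outside $C$ is separated from $o$ by a red point. It therefore lies on an alternating line and consists of one point. Thus $|R|\ge|X|-|C|+g-2$, and (5) gives
$$2\kappa\le\min\{|R|+|C|+2,\ |B|+g\}.$$
Since $g|C|\le m$, one of the numbers $g$ and $|C|$ is at most $\sqrt m$. Also, $|B|\le|R|\le(m+1)/2$. Hence $2\kappa+1\le m/2+\sqrt m+4$. ∎

**Remark 2.** Theorem 2 describes the systems that attain or nearly attain Mazurov's bound. If $m>3d+9$, then $q(S)=m-d$ holds exactly when $p(S)=m-d$. In particular, for $m\ge10$, a system requires $m$ members if and only if it lies in one plane and all its blocks are single vectors.

**Remark 3.** The coefficient $1/2$ in Theorem 3 cannot be lowered. For even $m$, the familiar example of $m$ points of alternating colors on a circle has $p(S)=1$. It requires at least $m/2$ members, because a line meets the circle at most twice.

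## 3. COMPUTATIONAL COMPLEXITY OF THE PROBLEM FOR LARGE COMMITTEES

### 3.1. Polynomially Solvable Subclasses

In this subsection, the dimension $n$ is part of the input.

**Corollary 1.** *The MCLE problem is polynomially solvable for systems with $p(S)\ge m/2$. This class can be recognized in polynomial time and contains every system with $q(S)>2m/3+3$.*

**Proof.** Combine Lemma 2 with Theorems 1 and 2. ∎

**Corollary 2.** *(1) The COMLE problem is polynomially solvable for $k\ge2m/3+3$.*

*(2) For planar-uniform systems, it is polynomially solvable for $k\ge m/2+\sqrt m+4$.*

*(3) For $k=m-d$ with $d\ge2$, it can be solved in time $2^{O(d\log d)}$ times a polynomial in the input length.*

**Proof.** In the first two cases, Theorems 2 and 3 show that $q(S)\le k$ if and only if $p(S)\le k$.

In the third case, either assertion (1) applies or $m<3d+9$. In the latter situation, list all consistent subsystems by solving $2^m$ linear programs. For each $j\le k$, compute by dynamic programming all sums of $j$ of their incidence vectors. There are at most $(m+1)^m$ such sums. A committee of size $j$ exists exactly when one of these sums has all coordinates greater than $j/2$. ∎

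### 3.2. Intractability below One Half

**Theorem 4.** *For every fixed $\varepsilon>0$, the COMLE problem is NP-complete for planar-uniform systems in $\mathbb Q^3$ satisfying*
$$k=p(S),\qquad m\le2k+k^\varepsilon.$$

We reduce from the following problem, which is *NP*-hard by a theorem of Megiddo and Tamir [13].

**The Point Covering Problem:** *Given a set $Z\subset\mathbb Q^2$ of $N$ points and a number $h$, decide whether $Z$ can be covered by $h$ lines.*

Enclosing each point of $Z$ between two nearby points of the other color is the device behind the known hardness of planar committee separation (see [8]). We add two long rows, which make $k$ equal to the planar bound and bring $k/m$ close to $1/2$.

**Proof.** The problem belongs to *NP*: since $k\le m$, one can guess the subsystem satisfied by each member and test its consistency.

Assume that $N\ge2$ and $1\le h\le N$. Call a line through two points of $Z$ a *connecting line*. It suffices to consider covers by such lines. After a shear and a vertical translation, we may assume that the points of $Z$ have distinct ordinates, all at least $1$, and that no two connecting lines meet on the axis $y=0$.

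Choose a rational $\delta\in(0,1)$ such that noncollinear triples of $Z$ remain noncollinear when each point moves horizontally by at most $\delta$. Such a move changes the determinant of a triple by at most $3\delta Y$, where $Y$ is the largest ordinate. Thus $\delta$ can be chosen with polynomial bit length.

Let $I_\xi$ be the horizontal segment of length $2\delta$ centered at $\xi\in Z$. The points $\xi$ whose segments meet any one given line are collinear.

Put
$$M=\max\{N^2,(3N)^{\lceil1/\varepsilon\rceil}\},\qquad s=M+h,\qquad k=2s+1.$$
We take the following blue points:

1. The points of $Z$.
2. A row of $s$ points on $y=0$, including the intersections of this axis with all connecting lines.
3. A row of $M$ points on $y=-1$ with abscissas greater than $3W+1$. Here $W-1$ is the largest absolute value of an abscissa in items 1 and 2.

In each row, put a red point between every two neighboring blue points, and one beyond each end at distance less than $1$. In each $I_\xi$, put a red point on either side of $\xi$.

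Place the red points one at a time, avoiding every nonhorizontal line through two points already placed. It suffices to try $m^2$ equally spaced positions in each prescribed interval. As a result, a nonhorizontal line containing three points contains only blue points.

Let $S$ be the corresponding system, as in Remark 1. Its inconsistent planar sections are the two rows and the $N$ horizontal triples. Each has an odd number of points of alternating colors. By (2) and Lemma 2, $S$ is planar-uniform and $p(S)=k$. Moreover,
$$m=(2s+1)+(2M+1)+3N\le2k+3N\le2k+k^\varepsilon.$$

Suppose that $h'\le h$ connecting lines cover $Z$. They provide $h'$ free segments that cover $Z$ and $h'$ distinct blue points of the row $y=0$. At least $M$ blue points of that row remain. Join $M$ of them bijectively to the blue points of the row $y=-1$, and cover the others individually. We obtain $s$ free segments, so Lemma 1 gives $q(S)\le k$.

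Conversely, consider a committee with at most $2s+1$ members. For each blue point and its right red neighbor, some member is correct at both. This member increases from left to right, and its zero line separates the two points. The left red neighbor similarly gives a decreasing member.

One of these two types has at most $s$ members. Their zero lines are nonhorizontal and together meet:

- $s$ disjoint open intervals in $[-W,W]\times\{0\}$;
- $M$ disjoint open intervals in $(3W,\infty)\times\{-1\}$;
- every segment $I_\xi$.

A nonhorizontal line meets each horizontal line once. Hence there are exactly $s$ such zero lines, all of them meet $[-W,W]\times\{0\}$, and at least $M$ of them meet $(3W,\infty)\times\{-1\}$.

A line through $(x_0,0)$ and $(x_1,y_1)$, where $|x_0|,|x_1|\le W$ and $y_1\ge1$, meets $y=-1$ at the abscissa
$$x_0+\frac{x_0-x_1}{y_1}\le3W.$$
Therefore, the lines meeting $(3W,\infty)\times\{-1\}$ miss every $I_\xi$. The other lines, at most $s-M=h$ in number, meet all the segments $I_\xi$. By the choice of $\delta$, the set $Z$ can be covered by $h$ lines. ∎

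**Corollary 3.** *Fix a rational $\alpha\in(0,1)$.*

*(1) For systems with $p(S)\ge\alpha m$, the equality $q(S)=p(S)$ always holds if $\alpha\ge1/2$, and is NP-complete to decide if $\alpha<1/2$.*

*(2) The COMLE problem restricted to $k\ge\alpha m$ is polynomially solvable if $\alpha>2/3$, and NP-complete if $\alpha<1/2$.*

*(3) For planar-uniform systems, the same problem is polynomially solvable if $\alpha>1/2$, and NP-complete if $\alpha<1/2$.*

**Proof.** The positive assertions follow from Theorem 1 and Corollary 2. Instances with bounded $m$ are solved by the enumeration in the proof of Corollary 2.

For the negative assertions, use the preceding reduction with $\varepsilon=1/2$. Increase $M$, if necessary, beyond a constant depending on $\alpha$. Then $k\ge\alpha(2k+\sqrt k)\ge\alpha m$. ∎

## 4. APPLICATION TO AFFINE SEPARATION COMMITTEES

Let $A,B\subset\mathbb Q^n$ be disjoint nonempty sets with $m$ points in total. An *affine separation committee* is a sequence of affine functions in which a majority is positive at each point of $A$ and a majority is negative at each point of $B$. Finding a smallest one is the MASC problem of [1]. Denote its optimum by $q$.

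Let $\ell$ be the largest number of changes of class along a straight line, and let $p$ be the least odd integer not less than $\ell$.

**Corollary 4.** *(1) We have $p\le q\le\max\{p,\,2m/3+3\}$.*

*(2) If $m\le2p$, then $q=p$, and a minimal affine separation committee can be found in polynomial time.*

*(3) For every fixed $\varepsilon>0$, deciding whether $q=p$ is NP-complete for sets in $\mathbb Q^2$ with $m\le2p+p^\varepsilon$.*

**Proof.** Take $S=\{(a,1):a\in A\}\cup\{-(b,1):b\in B\}$. No two of these vectors are proportional, $q(S)=q$, and $p(S)=p$ by (2). Theorems 2 and 1 give the first two assertions. The systems constructed in Theorem 4 already have this form. ∎

## CONCLUSIONS

The planar bound equals the size of a minimal committee as soon as it reaches half the number of inequalities. Just below one half, it can fail, and deciding whether it is exact is *NP*-complete. Every minimal committee with more than $2m/3+3$ members is forced by a planar subsystem.

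Two questions are left open. Theorem 1 and Remark 1 do not decide whether $q(S)=p(S)$ in the single case $m=2p(S)+1$. More substantially, for systems that are not planar-uniform, we have located the complexity threshold for $k/m$ only between $1/2$ and $2/3$. The difference between Theorems 2 and 3 comes from groups of two blue points that share one obstructing red point. We conjecture that the threshold is $1/2$ for all systems.
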